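# Consistency conditions for normalized Compound Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized compound random measures (CoRM's) are priors for several related distributions. We study their posterior when the Lévy intensity is homogeneous and samples of comparable sizes are modeled directly by the random measures. If the scores have a negative moment and a moment of order greater than one, the posterior is inconsistent at every vector of non-atomic distributions that are not all equal, even when the marginal priors are Dirichlet processes. This follows from a finite-sample bound that is uniform in the directing Lévy measure. Under additional regular variation and monotonicity conditions we compute the limit of the posterior. For gamma-type directing measures and scores that may vanish, we give a necessary and sufficient condition for consistency at all non-atomic distributions.

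## 1 Introduction

Dependent priors in Bayesian non-parametrics let related samples borrow information from one another. A standard construction normalizes a vector of completely random measures (CRM's). The dependence may come from a Lévy copula, as in Leisen, Lijoi and Spanò (2013), or from shared components, as in Griffin, Kolossiatis and Steel (2013) and Lijoi, Nipoti and Prünster (2014). Franzolini et al. (2025) give a general account of such models. One expects borrowing to fade as the samples grow, so that each distribution is eventually recovered.

For one sample this question has been studied in depth. Given non-atomic data with law $P$, the Pitman–Yor posterior converges to $\sigma P_0+(1-\sigma)P$, where $P_0$ is the prior mean and $\sigma$ the discount (James, 2008; Franssen and van der Vaart, 2022). Jang, Lee and Lee (2010), De Blasi, Lijoi and Prünster (2013) and Zhang and Hu (2022) treat species sampling priors, Gibbs-type priors and normalized CRM's. Linero (2026) considers mixtures of Dirichlet processes. In these results any error comes from weight left on the prior mean, and the Dirichlet process is the safe choice. We know of no published counterpart for normalized vectors of CRM's.

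*Compound random measures* (Griffin and Leisen, 2017) unify many of these vectors. They multiply the jumps of one directing CRM by random scores. Riva Palacio and Leisen (2018, 2021) asked which scores and directing measures give a well-posed prior, and studied regularly varying directing measures and exponential scores. Here we ask which choices give a posterior that learns the truth.

We work with homogeneous intensities and comparable sample sizes, and prove three results.

- Under a moment condition on the scores, no directing measure gives consistency at non-atomic distributions that are not all equal. No hyperprior on the directing measure does so either.
- If the directing measure also satisfies regular variation and monotonicity conditions, the posterior mixes the non-atomic parts of the true distributions through an explicit Markov matrix. Atoms are recovered when the score density is positive near the origin.
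- For gamma-type directing measures and scores that may vanish, consistency at all non-atomic distributions is equivalent to explicit inequalities on the sampling proportions.

For instance, take the vector of two Dirichlet processes of Leisen, Lijoi and Spanò (2013), and two samples of equal size from non-atomic laws $P_1$ and $P_2$. The posterior of the first distribution converges to $\frac23P_1+\frac13P_2$. Had the second sample been discarded, it would converge to $P_1$.

Section 2 describes the model and its posterior. Section 3 contains the general inconsistency theorem, and Section 4 the limit theorem and the exact criterion. Section 5 discusses their scope. The proofs are in the supplementary material.

## 2 Preliminaries

Let $\mathbb X$ be a Polish space, $P_0$ a non-atomic probability measure on it, and $d\ge2$. For $s,u\in[0,\infty)^d$ put $|s|=\sum_js_j$ and $us=(u_1s_1,\dots,u_ds_d)$, and let $u\cdot s$ be the inner product. We write $e_j$ for the unit vectors, $\mathbf 1=(1,\dots,1)$ and $Pf=\int f\,dP$.

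**Definition 1.** Let the *directing measure* $\rho^\star$ be an infinite measure on $(0,\infty)$ with $\int\min\{1,z\}\rho^\star(dz)<\infty$. Let the *score* $S$ be a random vector in $[0,\infty)^d\setminus\{0\}$ with $\mathbb P[S_j>0]>0$ for each $j$. A homogeneous CoRM is a vector $(\mu_1,\dots,\mu_d)$ of pure jump CRM's with Lévy intensity $\rho(ds)P_0(dx)$, where
$$
\int g\,d\rho=\int_0^\infty\mathbb E[g(zS)]\,\rho^\star(dz),\qquad \int\min\{1,|s|\}\,\rho(ds)<\infty. \tag{1}
$$
Its normalization is $p_j=\mu_j/T_j$, with $T_j=\mu_j(\mathbb X)$.

The first two theorems assume that, for some $\delta\in(0,1]$ and $B<\infty$,
$$
\mathbb E\Big[|S|^{1+\delta}+\sum_jS_j^{-\delta}\Big]\le B. \tag{2}
$$
The integrability requirement in (1) then holds for every $\rho^\star$ by Jensen's inequality; see also Riva Palacio and Leisen (2021).

In the model, given $(p_1,\dots,p_d)$, group $j$ consists of $n_j\ge1$ independent draws from $p_j$. Put $N=\sum_jn_j$. Let $x_1,\dots,x_K$ be the distinct observed values, and let $m_i=(m_{i1},\dots,m_{id})$ count the occurrences of $x_i$ in each group. Define
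$$
\psi(u)=\int(1-e^{-u\cdot s})\rho(ds),\quad \mathrm{Po}(m;y)=\prod_j\frac{e^{-y_j}y_j^{m_j}}{m_j!},\quad f_m(u)=\int\mathrm{Po}(m;us)\rho(ds).
$$

We use the standard version of the posterior, and denote its probabilities and expectations by $\Pi_N$ and $\mathbb E_N$. It is due to James, Lijoi and Prünster (2009) for $d=1$. For vectors it follows in the same way from the gamma integral for $T_j^{-n_j}$ and the Mecke formula. It involves a latent vector $U$ such that the $U_jT_j$ are independent $\mathrm{Gamma}(n_j,1)$ variables, independent of the CoRM. The posterior law of $U$ is proportional to the finite measure
$$
e^{-\psi(u)}\prod_{i=1}^Kf_{m_i}(u)\prod_{j=1}^d\frac{du_j}{u_j}. \tag{3}
$$
Given $U=u$,
$$
(u_1\mu_1,\dots,u_d\mu_d)=\mu'+\sum_{i=1}^KY_i\delta_{x_i}, \tag{4}
$$
with independent terms. Here $Y_i=us$ with $s$ drawn from $\mathrm{Po}(m_i;us)\rho(ds)/f_{m_i}(u)$. The vector $\mu'$ has a jump $us$ at $x$ for each point $(s,x)$ of a Poisson process with intensity $e^{-u\cdot s}\rho(ds)P_0(dx)$.

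Set
$$
a_j(u)=\int u_js_je^{-u\cdot s}\rho(ds),\qquad b_{jk}(u)=\int u_js_j\,u_ks_k\,e^{-u\cdot s}\rho(ds),
$$
and let $\widehat P_k$ be the empirical distribution of group $k$. If the $N$ observations are distinct, taking means in (4) gives
$$
\mathbb E_N[p_j]=\beta_{j0}P_0+\sum_{k=1}^d\beta_{jk}\widehat P_k,\qquad
\beta_{j0}=\frac{\mathbb E_N[a_j(U)]}{n_j},\quad \beta_{jk}=\frac{n_k}{n_j}\,\mathbb E_N\Big[\frac{b_{jk}(U)}{a_k(U)}\Big]. \tag{5}
$$

**Definition 2.** Let the groups be initial segments of independent i.i.d. sequences with laws $P_1,\dots,P_d$. The posterior *converges to* $(P_1',\dots,P_d')$ if, almost surely, $p_jf\to P_j'f$ in $\Pi_N$-probability for all $j$ and all bounded continuous $f$. It is *consistent* at $(P_1,\dots,P_d)$ if it converges to that vector.

## 3 Inconsistency for arbitrary directing measures

In this section we do two things:

1. we bound from below the weight that a group gives to sources other than its own data (Theorem 1);
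2. we deduce inconsistency, also in the presence of hyperpriors (Corollary 1).

In this section only, the law of $S$ in (1) may depend on $z$, as in the general definition of Griffin and Leisen (2017).

**Theorem 1.** *Let $\delta\in(0,1]$, $B<\infty$ and $\lambda>0$. There is a constant $c=c(d,\delta,B,\lambda)>0$ with the following property. Let the directing measure be arbitrary, and let the scores satisfy (2) for every $z$. For every sample without ties such that $\min_jn_j\ge\lambda N$,*
$$
\beta_{j0}+\beta_{jk}\ge c\qquad\text{for all }j,k\in\{1,\dots,d\}.
$$

The constant depends neither on $N$ nor on $\rho^\star$.

**Corollary 1.** *Suppose that the scores satisfy (2) for every $z$, and that $N\to\infty$ with $\min_jn_j\ge\lambda N$. If $P_1,\dots,P_d$ are non-atomic and not all equal, the posterior is not consistent at $(P_1,\dots,P_d)$, even along a subsequence. This remains true under any hyperprior on the directing measure and the score law for which (2) holds with fixed $\delta$ and $B$.*

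**Example 1: Gamma, beta and log-normal scores.** These satisfy (2), whatever the dependence between the coordinates. The constants can be chosen uniformly when the parameters range over a compact set. In particular, Corollary 1 applies to the gamma-score CoRM's of Griffin and Leisen (2017) with gamma, stable or generalized gamma marginals.

**Example 2: General vectors of CRM's.** Any Lévy measure $\rho$ can be written as in (1) with $z=|s|$ and $S=s/|s|$. Corollary 1 thus applies to every homogeneous pure jump vector with infinite Lévy measure for which the ratios $|s|/s_j$ have a moment of some positive order, conditionally on $|s|$ and uniformly in $|s|$.

## 4 Limits and exact criteria

From now on the score law does not depend on $z$. We write
$$
a^\star(t)=\int tz\,e^{-tz}\rho^\star(dz),\qquad \bar a(t)=\sup_{v\le t}a^\star(v),\qquad W_j(u)=\frac{u_jS_j}{u\cdot S}.
$$

### 4.1 Regularly varying directing measures

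We assume:

**(R)** $a^\star$ is regularly varying at infinity with index $\sigma\in[0,1)$. The ratio $\bar a/a^\star$ is bounded on $(0,\infty)$ and tends to $1$ at infinity.

The second part is automatic if $a^\star$ is non-decreasing, which holds when $\rho^\star(dz)=k(z)\,dz/z$ with $k$ non-increasing. Hence (R) covers gamma, stable and generalized gamma directing measures. It also holds if $\int z\rho^\star(dz)<\infty$ and the tail integral of $\rho^\star$ is regularly varying with index $\sigma\in(0,1)$, in the sense of Riva Palacio and Leisen (2018).

Suppose that $n_j/N\to\lambda_j>0$. Write $P_j=P_j^a+\kappa_jP_j^c$, where $P_j^a$ is the atomic part and $P_j^c$ is a non-atomic probability measure. Put $\gamma_j=\lambda_j\kappa_j$ and $\Delta=\{w\in[0,1]^d:\max_jw_j=1\}$. If $\gamma\ne0$, consider the following equations for $w\in\Delta$, which are of the matrix scaling type of Sinkhorn (1967):
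$$
\frac{\mathbb E[W_j(w)(w\cdot S)^\sigma]}{\mathbb E[(w\cdot S)^\sigma]}=\frac{\gamma_j}{|\gamma|},\qquad j=1,\dots,d. \tag{6}
$$
For a solution $w$ and for $\kappa_j>0$, set
$$
Q_{jk}=\frac{\mathbb E[W_j(w)W_k(w)(w\cdot S)^\sigma]}{\mathbb E[W_j(w)(w\cdot S)^\sigma]}.
$$

**Theorem 2.** *Assume (2) and (R), and let $S$ have a density $h$. Let $P_1,\dots,P_d$ be arbitrary and $n_j/N\to\lambda_j>0$. If some $P_j$ has an atom, assume also that $h>0$ on a cube $(0,\eta)^d$. Then (6) has a unique solution when $\gamma\neq0$, and the posterior converges to the vector with components*
$$
P_j^a+\kappa_j\Big\{\sigma P_0+(1-\sigma)\sum_{k:\,\kappa_k>0}Q_{jk}P_k^c\Big\}.
$$
*The second term is absent if $\kappa_j=0$.*

On $\{j:\kappa_j>0\}$, the matrix $Q$ is stochastic, has positive entries and satisfies $\gamma_jQ_{jk}=\gamma_kQ_{kj}$.

**Corollary 2.** *Under the assumptions of Theorem 2, the posterior is consistent at $(P_1,\dots,P_d)$ if and only if the $P_j^c$ with $\kappa_j>0$ are all equal, and equal to $P_0$ when $\sigma>0$. In particular it is consistent when all the $P_j$ are discrete.*

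**Example 3: Independent gamma and exponential scores.** Take i.i.d. gamma scores with shape $\phi$, equal sample sizes and non-atomic $P_j$. Then $w=\mathbf 1$, and $W(\mathbf 1)$ is a Dirichlet vector independent of $|S|$. Under (R), the limit of $p_j$ is
$$
\sigma P_0+(1-\sigma)\,\frac{P_j+\phi\,(P_1+\dots+P_d)}{1+d\phi}.
$$
The directing measure $\theta z^{-1}(1-z)^{\phi-1}dz$ on $(0,1)$ gives Dirichlet marginals, and for $\phi=1$ it gives the vector of Leisen, Lijoi and Spanò (2013); see Griffin and Leisen (2017). For $\phi\ge1$ it satisfies (R) with $\sigma=0$. The case $d=2$, $\phi=1$ is the example in the Introduction.

### 4.2 Scores that may vanish

Priors with shared components correspond to scores with zero coordinates, which (2) excludes. For a given numbering of the groups, put
$$
q_j=\mathbb P[S_1=\dots=S_{j-1}=0,\ S_j>0].
$$

**Theorem 3.** *Consider a CoRM as in Definition 1, with an arbitrary score law. Suppose that $a^\star$ is non-decreasing and bounded, as it is for a gamma directing measure, and that $n_j/N\to\lambda_j>0$. The posterior is consistent at every vector of non-atomic distributions if and only if the groups can be numbered so that*
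$$
\frac{q_1}{\lambda_1}\le\frac{q_2}{\lambda_2}\le\dots\le\frac{q_d}{\lambda_d}. \tag{7}
$$

**Corollary 3.** *In the setting of Theorem 3, this consistency holds for all limiting proportions $(\lambda_1,\dots,\lambda_d)$ if and only if $\mu_1,\dots,\mu_d$ are independent.*

**Example 4: Superposed gamma processes.** In the dependent Dirichlet process of Lijoi, Nipoti and Prünster (2014), each of $\mu_1,\mu_2$ is the sum of a common gamma CRM and one of its own. The latter carries a fraction $\zeta\in(0,1)$ of the intensity. The scores are $(1,0)$, $(0,1)$ and $(1,1)$, with probabilities proportional to $\zeta$, $\zeta$ and $1-\zeta$. Thus $q$ is proportional to $(1,\zeta)$, and (7) becomes
$$
\min\{\lambda_1,\lambda_2\}\le\zeta\max\{\lambda_1,\lambda_2\}.
$$
Consistency at all non-atomic pairs holds exactly when the samples are sufficiently unbalanced.

## 5 Conclusions

Dirichlet marginals do not make a dependent prior consistent. In a homogeneous CoRM, small jumps are shared between the groups in the same random proportions as large ones, and each untied observation is carried by a small jump. Under (2) and with comparable sample sizes, no directing measure removes the resulting error. Theorem 2 computes that error under (R). Theorem 3 shows when vanishing scores remove it for gamma-type directing measures.

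These results concern observations modeled directly by the $p_j$. They make no claim about kernel mixtures, inhomogeneous intensities, or hyperpriors on the scores under which (2) fails to hold uniformly.

## 6 Supplementary Material: Proofs

Put $a=\sum_ja_j$ and $b=\sum_{j,k}b_{jk}$, and define
$$
\psi^\star(t)=\int(1-e^{-tz})\rho^\star(dz),\qquad b^\star(t)=\int(tz)^2e^{-tz}\rho^\star(dz).
$$
The function $a^\star(t)/t$ is decreasing. Also $a^\star\le\psi^\star$, $a\le\psi$ and $b^\star(t)\le2a^\star(t/2)$. When the score law does not depend on $z$,
$$
\psi(u)=\mathbb E[\psi^\star(u\cdot S)],\quad a_j(u)=\mathbb E[W_ja^\star(u\cdot S)],\quad b_{jk}(u)=\mathbb E[W_jW_kb^\star(u\cdot S)]. \tag{8}
$$
If $m_i=e_k$, then
$$
\mathbb E_N[Y_{ij}\mid U]=\frac{b_{jk}(U)}{a_k(U)},\qquad \mathbb E_N[|Y_i|^2\mid U]\le C\,\frac{a_k(U/2)}{a_k(U)}, \tag{9}
$$
where the second bound uses $y^2e^{-y}\le Ce^{-y/2}$.

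We write $u=tw$ with $t=\max_ju_j$ and $w\in\Delta$, and use the same letters for the coordinates of $U$. Then $\prod_jdu_j/u_j=(dt/t)\,\omega(dw)$, where $\omega=\prod_{j\ne l}dw_j/w_j$ on the face $\{w_l=1\}$. With $\underline w=\min_jw_j$, we have $\int\underline w^{\,\epsilon}\,d\omega<\infty$ for every $\epsilon>0$.

Finally, put $\alpha=\delta/(2+2\delta)$ and $\tau=\alpha\delta/2$. By (2) and the Cauchy–Schwarz inequality, $\mathbb E[(|S|/\min_lS_l)^{\delta/2}]\le C$. Since $W_j(w)\le\min\{1,w_j|S|/\min_lS_l\}$, it follows that
$$
\mathbb E[W_j(w)]\le Cw_j^{\delta/2},\qquad \mathbb P[\min_lS_l<r|S|]\le Cr^{\delta/2}. \tag{10}
$$

### Proof of Theorem 1

The constants $c,C$ depend only on $d,\delta,B,\lambda$. We write $\mathbb P_z$ and $\mathbb E_z$ for the score law at $z$.

By Markov's inequality there is $R=R(\delta,B)$ with $\mathbb P_z[|S|\le R,\ \min_jS_j\ge1/R]\ge1/2$. Replacing $(z,S)$ by $(Rz,S/R)$ leaves $\rho$ unchanged and only alters $B$. So we may assume that $\mathbb P_z[|S|\le1,\ \min_jS_j\ge c]\ge1/2$. This gives
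$$
a_j(tw)\ge c\,w_j\,a^\star(t),\qquad t>0,\ w\in\Delta. \tag{11}
$$
As there are no ties, the total mass of (3) is
$$
Z=\iint e^{-\psi(tw)}\prod_ja_j(tw)^{n_j}\,\frac{dt}t\,\omega(dw).
$$
For $l=1,\dots,d$, put $\varphi_l(t)=\psi(te_l)$ and
$$
\|g\|_l=\Big(\int_0^\infty |g(t)|^Ne^{-\varphi_l(t)}\frac{dt}t\Big)^{1/N}.
$$

**Step 1: $\|a^\star\|_l^N\le C^NZ$.** Restricting the integral to $\underline w\ge1/2$ and using (11) gives
$$
Z\ge c^N\int_0^\infty a^\star(t)^Ne^{-\psi(t\mathbf 1)}\frac{dt}t.
$$
Let $t_1=\inf\{t:a^\star(t)\ge N\}\in(0,\infty]$. For $t<t_1$ and $v>0$ we have $a^\star(tv)\le(1\vee v)N$. Hence, for such $t$,
$$
\begin{aligned}
\psi(t\mathbf 1)-\varphi_l(t)&=\iint\mathbb P_z[S_l\le v<|S|]\;tzv\,e^{-tzv}\,\frac{dv}v\,\rho^\star(dz)\\
&\le B\int_0^\infty\min\{v^\delta,v^{-1-\delta}\}\,a^\star(tv)\frac{dv}v\le CN.
\end{aligned}
$$
So the part $I_1$ of the integral $\|a^\star\|_l^N$ over $(0,t_1)$ is at most $C^NZ$.

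Suppose that $t_1<\infty$. Since $a^\star(t)\ge Nt/t_1$ on $(0,t_1)$, we have $I_1\ge N^{N-1}e^{-\varphi_l(t_1)}$. For $t>t_1$ put $\ell=\varphi_l(t)-\varphi_l(t_1)$. By (11),
$$
a^\star(t)\le Ca_l(te_l)=Ct\varphi_l'(t).
$$
If $t\ge2t_1$, concavity gives $t\varphi_l'(t)\le2\ell$. If $t\le2t_1$, then $a^\star(t)\le2N$. In both cases $a^\star(t)\le C(N+\ell)$. Therefore
$$
\int_{t_1}^\infty a^\star(t)^Ne^{-\varphi_l(t)}\frac{dt}t\le C^Ne^{-\varphi_l(t_1)}\int_0^\infty(N+\ell)^{N-1}e^{-\ell}d\ell\le(Ce)^N(N-1)!\,e^{-\varphi_l(t_1)}.
$$
This is at most $(Ce)^NI_1$, which completes the step.

**Step 2: a norm bound.** For every $v>0$,
$$
\|a^\star(v\,\cdot)\|_l\le(1\vee v)\|a^\star\|_l. \tag{12}
$$
For $v\ge1$ this follows from the pointwise bound. For $v<1$ it follows by substitution, because $\varphi_l$ is increasing.

For a function $g$ of $S$ with values in $[0,1]$, put $\epsilon_g=\sup_z\mathbb E_z[g]$ and
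$$
F_g(tw)=\int\mathbb E_z\big[g(S)(y+y^2)e^{-y}\big]\rho^\star(dz),\qquad\text{where }y=tz\,(w\cdot S).
$$
Fix $w$ with $w_l=1$, so that $S_l\le w\cdot S\le|S|$. For $i\in\mathbb Z$, the event $\{2^i\le w\cdot S<2^{i+1}\}$ has probability at most $\epsilon_i=C\min\{2^{i\delta},2^{-i(1+\delta)}\}$. On this event,
$$
(y+y^2)e^{-y}\le C\,2^{i-1}tz\,e^{-2^{i-1}tz}.
$$
Thus
$$
F_g(tw)\le C\sum_i\min\{\epsilon_g,\epsilon_i\}\,a^\star(2^{i-1}t)\le C\epsilon_g^\alpha\sum_i\epsilon_i^{1-\alpha}a^\star(2^{i-1}t).
$$
Since $(1+\delta)(1-\alpha)=1+\delta/2$, the series $\sum_i\epsilon_i^{1-\alpha}(1\vee2^i)$ converges. Minkowski's inequality and (12) give the first of the bounds
$$
\|F_g(\cdot\,w)\|_l\le C\epsilon_g^\alpha\|a^\star\|_l,\qquad \|a_j(\cdot\,w)\|_l\le Cw_j^\tau\|a^\star\|_l. \tag{13}
$$
The second follows from the first and (10), because $a_j\le F_g$ for $g=W_j(w)$.

**Step 3: posterior moments.** Fix $k$, and let $g$ not depend on $w$. On the face $w_l=1$ we have $\psi(tw)\ge\varphi_l(t)$. Apply Hölder's inequality in $t$ to the product
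$$
F_g^{\,n_k/2}\,a_k^{\,n_k/2}\prod_{j\ne k}a_j^{\,n_j},
$$
whose exponents sum to $N$. By (13) and Step 1,
$$
\mathbb E_N\big[(F_g/a_k)^{n_k/2}\big]\le C^N\epsilon_g^{\alpha n_k/2}\int\underline w^{\,\tau/2}d\omega.
$$
The same argument applied to $\prod_ja_j^{n_j}$ gives $\mathbb E_N[w_k^{-\tau n_k/2}]\le C^N$. Since $n_k\ge\lambda N$, Jensen's inequality yields
$$
\mathbb E_N\big[(F_g/a_k)^{1/2}\big]\le C\epsilon_g^{\alpha/2},\qquad \mathbb E_N\big[w_k^{-\tau/2}\big]\le C. \tag{14}
$$

Put $\underline a=\min_ka_k$, and let $g_r$ be the indicator of $\{\min_lS_l<r|S|\}$. We use (14) with $g=1$, for which $a\le F_1$, and with $g=g_r$, for which (10) bounds $\epsilon_g$. By Markov's inequality there is $r=r(d,\delta,B,\lambda)\in(0,1)$ such that, with posterior probability at least $7/8$,
$$
\underline w\ge r,\qquad \underline a\ge ra,\qquad F_{g_r}\le\underline a/32. \tag{15}
$$

**Step 4: conclusion.** The variable $V=\sum_jU_jT_j$ is $\mathrm{Gamma}(N,1)$, so $\Pi_N[V\ge N/2]\ge1/2$. By (4) and (9),
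$$
\mathbb E_N[V\mid U]\le N\,\Xi,\qquad\text{where }\Xi=a/N+b/\underline a.
$$
Markov's inequality given $U$ shows that $1/2\le\Pi_N[\Xi\ge1/8]+1/4$. So, with posterior probability at least $1/8$, both (15) and $\Xi\ge1/8$ hold. On that event there are two cases.

If $a\ge N/16$, then $a_j/n_j\ge r/16$.

Otherwise $b\ge\underline a/16$. Where $g_r=0$, every $W_j(w)$ is at least $r^2$. Hence
$$
b_{jk}\ge r^4(b-F_{g_r})\ge r^4\underline a/32\ge r^5a_k/32.
$$

Since $n_k/n_j\ge\lambda$, (5) gives $\beta_{j0}+\beta_{jk}\ge\lambda r^5/256$. ∎

### Proof of Corollary 1

Almost surely there are no ties, and $\widehat P_k\to P_k$ weakly. Under a hyperprior, the weights in (5) are averaged over the posterior of the hyperparameters, so the bound of Theorem 1 still holds.

The convex hull of $P_0,P_1,\dots,P_d$ has at least two extreme points. One of them is therefore some $P_j\ne P_0$. By separation, there is a bounded continuous $f$ with $P_lf\ge P_jf+1$ for every $l\in\{0,\dots,d\}$ such that $P_l\ne P_j$. Choose $k\ge1$ with $P_k\ne P_j$. Then (5) and $\beta_{j0}+\beta_{jk}\ge c$ give
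$$
\liminf_N\mathbb E_N[p_jf]\ge P_jf+c.
$$
As $p_jf$ is bounded, it cannot converge to $P_jf$ in probability along any subsequence. ∎

### Proof of Theorem 2

Constants may now depend on the model. We use the following consequences of (R), which come from the uniform convergence, monotone density and Karamata theorems (Bingham, Goldie and Teugels, 1987, Chapter 1). As $t\to\infty$:

- $a^\star(vt)/a^\star(t)\to v^\sigma$, locally uniformly in $v\in(0,\infty)$;
- $b^\star(t)\sim(1-\sigma)a^\star(t)$, and $a^\star(t)\sim\sigma\psi^\star(t)$ if $\sigma>0$;
- $t\int_{(0,1/t]}z\,\rho^\star(dz)\sim a^\star(t)/\Gamma(2-\sigma)$.

Since $\sigma<1$, the last relation implies that, for some $r_0>0$,
$$
\rho^\star((r/2,r])\ge c\,a^\star(1/r),\qquad 0<r\le r_0. \tag{16}
$$

**Step 1: asymptotics of $a_j$ and $b_{jk}$.** By (R) and the monotonicity of $a^\star(t)/t$,
$$
c(1\wedge v)a^\star(t)\le a^\star(vt)\le C(1\vee v)a^\star(t)\qquad\text{for all }v,t>0.
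$$
With (8), (10) and Hölder's inequality, this gives
$$
c\,w_ja^\star(t)\le a_j(tw)\le Cw_j^\tau a^\star(t). \tag{17}
$$
In particular $a(tw)$ is comparable to $a^\star(t)$, and $b\le Ca$.

For $w\in\Delta$ we have $\min_lS_l\le w\cdot S\le|S|$. Dominated convergence then shows that, as $t\to\infty$ and uniformly on $\Delta$,
$$
\frac{a_j(tw)}{a^\star(t)}\to A_j(w):=\mathbb E[W_j(w\cdot S)^\sigma],\qquad \frac{b_{jk}(tw)}{a^\star(t)}\to(1-\sigma)\mathbb E[W_jW_k(w\cdot S)^\sigma]. \tag{18}
$$
The limits are continuous on $\Delta$.

Define the non-decreasing function $\mathcal A(\ell)=\sup\{a(u):\psi(u)\le\ell\}$, which is at most $\ell$. We claim that
$$
a(tw)\sim\mathcal A(\psi(tw))\qquad\text{as }t\to\infty,\text{ uniformly on }\Delta. \tag{19}
$$
Given $w'\in\Delta$, define $t'$ by $\psi(t'w')=\psi(tw)$. This is possible because $\rho^\star$ is infinite, and $t'\to\infty$ uniformly in $w,w'$. As in (18),
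$$
\sup_{v\le t'}a(vw')\le\mathbb E[\bar a(t'w'\cdot S)]\sim a(t'w').
$$
So it suffices to show that $a(t'w')\sim a(tw)$ uniformly.

If $\sigma>0$, dominated convergence shows that both are asymptotic to $\sigma\psi(tw)$.

If $\sigma=0$, integrating $a^\star(v)/v$ gives
$$
|\psi(tw)-\psi^\star(t)|\le\bar a(t)\,\mathbb E\big[|S|+|\log\min_lS_l|\big]\le Ca^\star(t).
$$
Hence $|\psi^\star(t)-\psi^\star(t')|\le Ca^\star(t\vee t')$. For every $R>1$ we have $(\psi^\star(v)-\psi^\star(v/R))/a^\star(v)\to\log R$ as $v\to\infty$. So $\log(t/t')$ stays bounded, and (18) gives $a(tw)\sim a^\star(t)\sim a^\star(t')\sim a(t'w')$. This proves (19).

**Step 2: solving (6).** The equations read $A(w)/|A(w)|=\gamma/|\gamma|$. Since $A_j(w)=0$ exactly when $w_j=0$, we may delete the coordinates with $\gamma_j=0$. Put
$$
\Phi(x)=\sigma^{-1}\log\mathbb E[(e^x\cdot S)^\sigma]\quad(\sigma>0),\qquad \Phi(x)=\mathbb E[\log(e^x\cdot S)]\quad(\sigma=0),
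$$
where $e^x$ is taken coordinatewise. For $w$ proportional to $e^x$, (6) says that $\nabla\Phi(x)=\gamma/|\gamma|$.

The function $\Phi(x)-\gamma\cdot x/|\gamma|$ is invariant under adding multiples of $\mathbf 1$. It is coercive modulo these, because $\Phi(x)\ge\max_jx_j-C$. Its Hessian is the mean of $\operatorname{diag}(W)-WW^\top$ plus $\sigma$ times the covariance matrix of $W$, both under the score law tilted by $(e^x\cdot S)^\sigma$. This quadratic form is positive on non-constant vectors. Hence (6) has exactly one solution $w^*\in\Delta$.

**Step 3: the likelihood of repeated values.** Call an observed value *special* if it is an atom of some $P_j$, or if it is the first observation of a group. Label the special values $x_1,\dots,x_L$. The following hold almost surely.

- We have $L=o(N)$, and $N^{-1}\sum_{i\le L}m_{ij}\delta_{x_i}\to\lambda_jP_j^a$ weakly.
- Every other value occurs once. Group $j$ contains $M_j$ of them, with $M_j/N\to\gamma_j$.
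- If $\kappa_j>0$, the empirical law of these $M_j$ values tends weakly to $P_j^c$. If $\kappa_j=0$, then $M_j=0$.

Fix such a data sequence. By the arithmetic–geometric mean inequality, $\prod_{i\le L}|m_i|\le(N/L)^L=e^{o(N)}$. Put
$$
D(y,m)=\sum_j(\sqrt{y_j}-\sqrt{m_j})^2,\qquad D_i=D(Y_i,m_i).
$$

*Upper bound.* The inequality $\log v\le2(\sqrt v-1)$ gives $\mathrm{Po}(m;y)\le e^{-D(y,m)}$. Write $D=D(y,m)$. If $m_j\ge1$, the triangle inequality yields
$$
\mathrm{Po}(m;y)\le y_j\,\mathrm{Po}(m-e_j;y)\le y_je^{-(\sqrt D-1)_+^2}\le y_je^{3-3D/4}.
$$
Also $|y|\le2|m|+2D$, so $\mathrm{Po}(m;y)e^{D/2}\le e^4y_je^{-|y|/(8|m|)}$. Integrating and using (17), we find that whenever $m_{ij}\ge1$,
$$
f_{m_i}(u)\,\mathbb E_N[e^{D_i/2}\mid U=u]\le C|m_i|\,a_j\Big(\frac u{8|m_i|}\Big)\le C|m_i|\,w_j^\tau\,a(u). \tag{20}
$$

*Lower bound.* Fix $\epsilon\in(0,1)$ and a compact set $\mathcal W\subset\Delta\cap(0,1]^d$. We claim that there are $c>0$ and $R\ge1$ such that
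$$
f_{m_i}(tw)\ge c\,|m_i|^{-d-1}e^{-2d\epsilon|m_i|}\,a(tw)\qquad(i\le L,\ w\in\mathcal W,\ t\ge RN). \tag{21}
$$
If no $P_j$ has an atom, each $m_i$ is a unit vector and this follows from (17).

Otherwise write $m=m_i$. Choose $R_1\ge1$ with $6/(R_1\underline w)<\eta$ on $\mathcal W$, and put $r=R_1|m|/t$. If $R$ is large, then $r\le r_0$. For $z\in(r/2,r]$ and $y_j=tzw_jS_j$, the conditions
$$
\epsilon|m|\le y_j-m_j\le2\epsilon|m|,\qquad j=1,\dots,d,
$$
say that $S$ lies in a box inside $(0,\eta)^d$ with sides at least $\epsilon/R_1$. Since $h>0$ on the cube, the probabilities of such boxes are bounded away from zero. On the box,
$$
\mathrm{Po}(m;y)\ge\mathrm{Po}(m;m)e^{-2d\epsilon|m|}\ge c|m|^{-d}e^{-2d\epsilon|m|}.
$$
Finally, (16) gives $\rho^\star((r/2,r])\ge c\,a^\star(t)/|m|$. This proves (21).

**Step 4: concentration.** We bound a posterior integral and the normalizing constant separately, in the spirit of Schwartz (1965). Let $M=\sum_jM_j$, so that $K=L+M$, and put
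$$
\Lambda(u)=\sum_{j:\,M_j>0}M_j\log\frac{M_j/M}{a_j(u)/a(u)}\ge0.
$$
Change variables from $t$ to $\ell=\psi(tw)$, for which $d\ell=a\,dt/t$. By (3), the posterior law of $(\ell,w)$ is proportional to
$$
e^{-\ell}\,a^{K-1}\,e^{-\Lambda}\prod_{i\le L}\frac{f_{m_i}}a\;d\ell\,\omega(dw). \tag{22}
$$
Put $\ell_N=\psi(N\mathbf 1)$, which tends to infinity and is $o(N)$. Define
$$
\Theta=\Lambda(U)+\frac12\sum_{i\le L}D_i+(K-1)\log\frac{\mathcal A(\ell+\ell_N)}{a(U)},\qquad I=\int_0^\infty e^{-\ell}\mathcal A(\ell+\ell_N)^{K-1}d\ell.
$$
The three terms of $\Theta$ are non-negative, and $0<I<\infty$.

Every group contains a special value. So, by (20), the integral of $\mathbb E_N[e^\Theta\mid U]$ against (22) is at most
$$
e^{o(N)}I\int\underline w^{\,\tau}d\omega=e^{o(N)}I.
$$

To bound the mass of (22) from below, fix $\epsilon\in(0,1)$. By (18) and Step 2, there is a compact $\mathcal W\subset\Delta\cap(0,1]^d$ with $\omega(\mathcal W)>0$ such that $\Lambda(tw)\le\epsilon N$ for $w\in\mathcal W$, $t\ge N$ and large $N$. Indeed, if $\gamma\ne0$ we take $\mathcal W$ close to $w^*$, and if $\gamma=0$ then $\Lambda=0$.

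Take $R$ from (21), and restrict (22) to $w\in\mathcal W$ and $\ell\ge R\ell_N$. By concavity $R\ell_N\ge\psi(RN\mathbf 1)$, so $t\ge RN$ on this set. By (19), $a\ge e^{-\epsilon}\mathcal A(\ell)$ there for large $N$. The mass of (22) is thus at least
$$
e^{-(2d+2)\epsilon N-o(N)}\int_{R\ell_N}^\infty e^{-\ell}\mathcal A(\ell)^{K-1}d\ell\ \ge\ e^{-(2d+2)\epsilon N-o(N)}I.
$$
As $\epsilon$ is arbitrary, $\mathbb E_N[e^\Theta]=e^{o(N)}$. Jensen's inequality gives
$$
\mathbb E_N[\Theta]=o(N). \tag{23}
$$

From now on, limits are in posterior probability. Suppose that $\gamma\ne0$, so that $M$ and $K$ are of order $N$. The first term of $\Theta$ and Pinsker's inequality give $a_j(U)/a(U)\to\gamma_j/|\gamma|$. The third term gives $a(U)\to\sup a$.

The latter forces $t\to\infty$. This is clear if $a^\star$ is unbounded, since then $\sup a=\infty$. Otherwise (R) gives $a^\star\le\theta:=\lim_{t\to\infty}a^\star(t)$. Being analytic and non-constant, $a^\star$ equals $\theta$ at no more than countably many points. As $S$ has a density, the continuous function $a$ is strictly below $\theta=\sup a$ on all of $[0,\infty)^d$, and again $t\to\infty$.

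By (18), the compactness of $\Delta$ and Step 2, we conclude that $w\to w^*$.

**Step 5: the limit.** Let $f$ be bounded and continuous. We split $U_j\mu_j(f)/N$ according to (4).

By Cauchy–Schwarz and (23),
$$
\sum_{i\le L}\sum_j|Y_{ij}-m_{ij}|\le\sum_{i\le L}D_i+2\Big(N\sum_{i\le L}D_i\Big)^{1/2}=o_P(N).
$$
So the contribution of the special values tends to $\lambda_jP_j^af$.

Given $U$, the jumps at the other values of group $k$ are i.i.d. By (9), (17) and (18), their $j$-th means tend to $(1-\sigma)Q_{kj}$, and their second moments are at most $C/w_k=O_P(1)$. By Chebyshev's inequality, the total contribution of these values tends to
$$
(1-\sigma)\sum_{k:\,\kappa_k>0}\gamma_kQ_{kj}P_k^cf=(1-\sigma)\gamma_j\sum_{k:\,\kappa_k>0}Q_{jk}P_k^cf,
$$
which is zero if $\gamma_j=0$.

It remains to treat $\mu'$. Take $f=1$ and sum over $j$. Since $\sum_jU_jT_j/N\to1$,
$$
N^{-1}\sum_j\mu_j'(\mathbb X)\to1-(1-|\gamma|)-(1-\sigma)|\gamma|=\sigma|\gamma|.
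$$
Given $U$, the variable $\mu_j'(f)$ has mean $a_j(U)P_0f$ and variance $b_{jj}(U)P_0f^2\le Ca(U)$. Also $\mathbb E_N[a(U)]\le N$, by (4). Hence
$$
\mu_j'(f)=a_j(U)P_0f+o_P(N).
$$
It follows that $a(U)/N\to\sigma|\gamma|$, and so $\mu_j'(f)/N\to\sigma\gamma_jP_0f$.

Adding the three contributions and dividing by $U_jT_j/N\to\lambda_j$ proves the theorem. ∎

### Proof of Corollary 2

By Theorem 2, consistency means that for every bounded continuous $f$, the vector $v=(P_j^cf-P_0f)_{j:\,\kappa_j>0}$ satisfies $v=(1-\sigma)Qv$. If $\sigma>0$, the only solution is $v=0$. If $\sigma=0$, the solutions are the constant vectors, because $Q$ is stochastic with positive entries. ∎

### Proof of Theorem 3

Being analytic and non-constant, $a^\star$ increases strictly to a finite limit $\theta$. We have $b^\star(t)=a^\star(t)-t(a^\star)'(t)\le a^\star(t)$, and $b^\star(t)\to\theta$ by the monotone density theorem. Put $\pi(u)=\mathbb E[W(u)]$ for $u\in(0,\infty)^d$. By (8),
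$$
b_{jk}\le a_k\le\theta\pi_k,\qquad b_{jk}\le\theta\,\mathbb E[W_jW_k],\qquad a_k(tu)\uparrow\theta\pi_k(u)\ \text{ as }t\to\infty. \tag{24}
$$
In particular, $\beta_{j0}\le\theta/n_j\to0$.

Let $\mathcal C$ be the closure of the range of $\pi$. This range is that of the gradient of the finite convex function $x\mapsto\mathbb E[\log(e^x\cdot S/|S|)]$. Such a range lies between the domain of the conjugate function and its relative interior (Rockafellar, 1970, Theorems 23.4 and 23.5). Hence $\mathcal C$ is convex.

For any numbering of the groups, let $J=\min\{j:S_j>0\}$. Taking $u_j=R^{-j}$ with $R\to\infty$ gives $W(u)\to e_J$. So $\mathcal C$ contains the vector $q$ of every numbering. These are the greedy vertices of Edmonds (1970), and the optimization below is of the kind studied by Fujishige (1980).

The function $G(v)=\sum_j\lambda_j\log v_j$ has a unique maximizer $\pi^*$ on $\mathcal C$, and its coordinates are positive.

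**Step 1: concentration.** Suppose there are no ties, and put $v(u)=(a_1(u),\dots,a_d(u))/\theta$. The posterior of $U$ has density proportional to $\prod_jv_j^{n_j-1}$ with respect to the measure $e^{-\psi}\prod_j(a_j\,du_j/u_j)$. This measure does not depend on $N$ and has full support. It is finite, being (3) for one observation per group.

Since $v_j\le1$, for every $\epsilon>0$ and large $N$,
$$
e^{(1+\epsilon)NG(v)}\le\prod_jv_j^{n_j-1}\le e^{(1-\epsilon)NG(v)}.
$$
By (24), $\sup_uG(v(u))=G(\pi^*)$. Comparing with an open set on which $G(v)$ is close to this supremum shows that $G(v(U))\to G(\pi^*)$ in probability. Moreover $v\le\pi$ coordinatewise, and $\pi\in\mathcal C$. Compactness and the uniqueness of $\pi^*$ therefore give
$$
v(U)\to\pi^*,\qquad\pi(U)\to\pi^*. \tag{25}
$$

**Step 2: sufficiency.** Assume (7). All the $q_j$ are positive, since $q_1>0$, and $r_j=\lambda_j/q_j$ is non-increasing in $j$. Thus $r\cdot W\le r_J$, and so $r\cdot v\le r\cdot q$ for all $v\in\mathcal C$. As $r=\nabla G(q)$, concavity gives $\pi^*=q$.

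For each $j$ we have
$$
W_1+\dots+W_j\le 1_{\{J\le j\}}. \tag{26}
$$
At $u=U$, the difference between the score means of the two sides tends to zero, by (25). Hence $\mathbb E[W_jW_k]\to0$ at $u=U$ for $j\ne k$. By (24), (25) and bounded convergence, $\beta_{jk}\to0$. So $p_j$ gives mass $o_P(1)$ to the complement of its own sample.

Given $U$, the jumps at the points of that sample are i.i.d. Their second moments are bounded, by (9) and (24). Chebyshev's inequality gives
$$
\frac{U_j\mu_j(f)}{n_j}=\frac{b_{jj}(U)}{a_j(U)}\,\widehat P_jf+o_P(1).
$$
The case $f=1$ shows that $b_{jj}(U)/a_j(U)\to1$. Hence $p_jf\to P_jf$.

**Step 3: necessity.** Consistency at linearly independent non-atomic laws $P_1,\dots,P_d$ forces $\beta_{jk}\to0$ for $j\ne k$, by (5). Hence $b_{jk}(U)\to0$ in probability. By (25), there is a deterministic sequence of points $u$ along which $v\to\pi^*$, $\pi\to\pi^*$ and $b_{jk}\to0$ for $j\ne k$.

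Along this sequence $\mathbb E[a^\star(u\cdot S)]\to\theta$, so $u\cdot S\to\infty$ in probability. Since $b^\star\to\theta$, (8) gives $W_jW_k\to0$ in probability for $j\ne k$.

Pass to a subsequence and number the groups so that $u_1\ge\dots\ge u_d$. For $k>J$,
$$
W_k^2\le W_JW_k\,S_k/S_J\to0.
$$
Thus $W\to e_J$ in probability, and $\pi^*=q$ for this numbering.

Put $r_j=\lambda_j/q_j$. Renumber the groups by decreasing $r_j$, keeping the present order among ties. Let $q'\in\mathcal C$ be the resulting vector, written in the old coordinates. The optimality of $q$ on the convex set $\mathcal C$ gives
$$
\mathbb E\Big[\max_{j:\,S_j>0}r_j\Big]=r\cdot q'\le r\cdot q=\mathbb E[r_J].
$$
So $J$ attains the maximum almost surely. The first group with a positive score is then the same in both numberings. Hence $q'=q$, and the new numbering satisfies (7). ∎

### Proof of Corollary 3

The $\mu_j$ are independent exactly when $\rho$ is carried by the coordinate axes, that is, when almost surely only one score is positive. In that case the $q_j$ do not depend on the numbering, and (7) is obtained by sorting.

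Conversely, take $(\lambda_1,\dots,\lambda_d)=\pi(\mathbf 1)$. This point of $\mathcal C$ maximizes $G$ over all probability vectors, so it equals $\pi^*$. If (7) holds, Step 2 above gives $\pi(\mathbf 1)=q$. The two sides of (26) then have equal means at $u=\mathbf 1$, for every $j$. Therefore $S/|S|=e_J$ almost surely. ∎
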